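# A short proof of consistency for the penalized estimate of the number of states in Gaussian linear AR with Markov regime

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an elementary proof that penalized maximum likelihood almost surely finds the number of states of a Gaussian linear autoregression with Markov regime, with no prior bound on that number. The hypotheses and the penalty are those of Ríos and Rodríguez. The proof rounds the parameters to a finite grid, discards grid points by means of a bounded test, and counts those that remain.

## 1. Introduction

The purpose of this note is to give a short, self-contained proof of the consistency theorem of Ríos and Rodríguez [14, Theorems 4.1 and 4.2] for the number of states of an autoregressive process with Markov regime (AR-MR).

These processes have been standard in econometrics since Hamilton [9]. Choosing their number of states is not a regular problem, because a model with too many states is not identifiable. Already for hidden Markov models (HMM) the likelihood ratio statistic diverges (Gassiat and Keribin [7]). For this reason the recent theorem of Fuh and Pang [5] on the Bayesian information criterion does not apply here: it concerns finitely many identifiable models with nonsingular information.

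For observations in a finite set, consistent estimators were obtained by Finesso [4] and Liu and Narayan [12] under a prior bound on the number of states. Gassiat and Boucheron [6] and Chambaz and Matias [3] need no such bound. For observations in an infinite set, Chambaz, Garivier and Gassiat [2] treated Poisson and Gaussian HMM by comparing the likelihood with a Bayesian mixture. Ríos and Rodríguez applied the mixture method to AR-MR, with a prior bound in [13] and without one in [14].

The argument of [14] is the only one we know for this theorem. It excludes underestimation through equicontinuity of the log-likelihood, existence of Kullback–Leibler rates, an identifiability theorem and a lemma of Leroux. It excludes overestimation through a Dirichlet–Gaussian–Gamma mixture and a tail estimate for a ratio of quadratic forms. We could not verify two steps of this second part. The mixture inequality has a remainder of order $n/2$, which a penalty of order $o(n)$ cannot absorb, and the tail estimate uses an $F$ approximation with no error bound. We use none of these results.

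Our proof rests on two facts.

1. The maximized likelihood is dominated by a sum over a finite grid. This is Taylor's formula, applied one coordinate at a time (Theorem 3.1).
2. A grid point that misses one of the true regimes has negligible likelihood, whatever its transition matrix (Lemma 4.2).

With too few states every grid point misses a regime, so there is no underestimation. With too many states the sum of likelihood ratios is a martingale whose mean is its number of terms, so it suffices to count them. No mixture integral, divergence rate or property of the filter is needed. The chain may be periodic and the stationary law may have infinite variance.

Several ideas are borrowed. Comparing likelihoods one hidden path at a time is the method of [12, 6, 2, 14], and the mesh $n^{-1/2}$ is that of Rissanen's two-part codes [15]. Controlling likelihood ratios by tests goes back to Schwartz [16]; see [8] for HMM. The differential operators in Lemma 4.1 are those of Liu and Moitra [11]. Maximal inequalities over dyadic blocks were used for order estimation by van Handel [10], and the stationary solution in Lemma 2.1 is Brandt's [1].

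## 2. Definitions and preliminary comments

An AR-MR process with $m$ states satisfies

$$Y_k=\alpha_{X_k}Y_{k-1}+b_{X_k}+\sigma_{X_k}e_k,\qquad k\ge1, \tag{2.1}$$

where $\{X_k\}$ is a Markov chain on $\{1,\dots,m\}$ with initial law $\nu$ and transition matrix $A=[a_{ij}]$. Put $w_i=\sigma_i^{-2}$ and call $\eta_i=(b_i,\alpha_i,w_i)$ the $i$-th *regime* of the parameter $\psi=(\nu,A,\eta_1,\dots,\eta_m)$. The true parameter $\psi_0$ has $m_0$ states, and its components carry the superscript $0$.

The assumptions are those of [14], where S7 appears as a remark in Section 4.

- **S1** The true chain is irreducible, hence positive recurrent, with invariant law $\lambda$.
- **S2** $Y_0$, $\{X_k\}$ and $\{e_k\}$ are independent.
- **S3** The $e_k$ are i.i.d. $\mathcal N(0,1)$.
- **S4** $\sum_j\lambda_j\log|\alpha_j^0|<0$, the value $-\infty$ being allowed.
- **S5** $(b_i,\alpha_i)\in\Theta_i$, where each $\Theta_i\subset\mathbb R^2$ is compact.
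- **S6** $\sigma_i^2\in[c,d]$, where $c>0$.
- **S7** The true regimes $\eta_1^0,\dots,\eta_{m_0}^0$ are distinct.

Let $\Psi_m$ be the set of $m$-state parameters satisfying S5 and S6, so that $\psi_0\in\Psi_{m_0}$. The sets $\Theta_i$ need not be uniformly bounded. Our proofs also apply to any subsets of the $\Psi_m$ that retain $\psi_0$, so $\nu$ may be free, fixed or tied to $A$. By S2 we may fix $Y_0=y_0$.

**Notation**

- $\mathbb P_\psi$ is the law of the process, and $\mathbb P=\mathbb P_{\psi_0}$. *Eventually* means $\mathbb P$-almost surely for all large $n$.
- $f_\eta(z|y)$ is the $\mathcal N(b+\alpha y,1/w)$ density, for $\eta=(b,\alpha,w)$.
- Regimes are compared in the maximum norm. By S7 we can fix $\varepsilon>0$ so that the open balls $B_j$ with centre $\eta_j^0$ and radius $\varepsilon$ are disjoint.
- $N$ is the power of $2$ with $n\le N<2n$.
- $C$ and $\kappa$ are positive nonrandom constants that may change from line to line. Outside the proof of Lemma 4.1, $C$ does not depend on $m$.

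We use two classical inequalities. *Ville's inequality* states that a nonnegative martingale of mean $\mu$ ever exceeds $t\mu$ with probability at most $1/t$. The *Azuma–Hoeffding inequality* states that a martingale started at $0$, with increments bounded by $2$ in absolute value, is at least $t>0$ at time $n$ with probability at most $e^{-t^2/(8n)}$.

The stability condition S4 enters only through the following lemma.

**Lemma 2.1.** *Assume S1–S7.*

*(a) There is $K\ge1$ such that, eventually,*
$$\max_{0\le k\le n}|Y_k|\le n^K\qquad\text{and}\qquad\min_{0\le k<l\le n}|Y_k-Y_l|\ge n^{-4}.$$

*(b) For each $j\le m_0$ and each interval $J$ of length one there is $\gamma>0$ such that, eventually,*
$$\#\{k\le n: X_k=j,\ Y_{k-1}\in J\}\ge\gamma n.$$

## 3. The likelihood function

The likelihood given $Y_0=y_0$ is $p_\psi(Y_1^n)=\sum_x p_\psi(x,Y_1^n)$, where $x$ runs over $\{1,\dots,m\}^n$ and

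$$p_\psi(x,Y_1^n)=\nu(x_1)\prod_{k=2}^n a_{x_{k-1}x_k}\prod_{k=1}^n f_{\eta_{x_k}}(Y_k|Y_{k-1}). \tag{3.1}$$

Set

$$L_n(\psi)=\frac{p_\psi(Y_1^n)}{p_{\psi_0}(Y_1^n)},\qquad \Lambda_n(m)=\sup_{\psi\in\Psi_m}\log L_n(\psi).$$

Each $L_n(\psi)$ is a positive $\mathbb P$-martingale of mean one, and $\Lambda_n(m_0)\ge0$.

Eventually $\sum_{k\le n}e_k^2\le2n$. Keeping only the true path in $p_{\psi_0}$, and using $p_\psi\le(2\pi c)^{-n/2}$, we therefore have, eventually,

$$p_{\psi_0}(Y_1^n)\ge e^{-Cn}\qquad\text{and}\qquad \Lambda_n(m)\le Cn\ \text{ for all } m. \tag{3.2}$$

Let $R_m\ge1$ bound the absolute values of the coordinates on $\Theta_1\cup\dots\cup\Theta_m$, and put $R=\min(R_m,N^{2K+5})$. The *grid* $G_{m,N}$ consists of the $m$-state parameters with uniform initial law and with

- $a_{ij}=e^{t_{ij}}/\sum_l e^{t_{il}}$, where $t_{i1}=0$, $t_{ij}\in N^{-1/2}\mathbb Z$ and $|t_{ij}|\le2\log N+1$;
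- $b_i\in N^{-1/2}\mathbb Z$ and $|b_i|\le R+1$;
- $w_i\in[1/d,1/c]$, either an endpoint or a point of $N^{-1/2}\mathbb Z$;
- $|\alpha_i|\le R+1$ and $\alpha_i=\alpha_j^0+2^{-l}v$, for some $j\le m_0$ and integers $l,v$ with $1\le2^l\le N^{K+1}$ and $|v|\le R\sqrt N\log N$.

The grid is nonrandom and need not lie in $\Psi_m$. It is finer near the true slopes because S4 allows heavy tails. Each of its $m(m+2)$ free coordinates takes at most $CR\sqrt N\log^2N$ values. Hence

$$|G_{m,N}|\le N^{Cm^2}\ \text{ for all } m,\qquad |G_{m,N}|\le N^{m(m+2)/2+o(1)}\ \text{ for fixed } m. \tag{3.3}$$

The next result takes the place of the mixture inequality of [14].

**Theorem 3.1.** *Assume S1–S7. Eventually, for all $m\le n$,*

$$\sup_{\psi\in\Psi_m}L_n(\psi)\le e^{-n}+e^{Cm^2}\sum_{g\in G_{m,N}}L_n(g).$$

## 4. Penalized estimation of the number of states

The estimator $\widehat m(n)$ is any minimizer over $m\ge1$ of

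$$-\sup_{\psi\in\Psi_m}\log p_\psi(Y_1^n)+pen(n,m),$$

or equivalently of $pen(n,m)-\Lambda_n(m)$. We set $\widehat m(n)=\infty$ if there is no minimizer.

**Theorem 4.1.** *Assume S1–S7 and that $pen(n,m)/n\to0$ for every $m$. Then $\widehat m(n)\ge m_0$ eventually.*

The proof uses two lemmas. The first constructs a bounded function that detects one regime and has mean zero under the others.

**Lemma 4.1.** *Let $\mathcal K\subset\mathbb R^2\times(0,\infty)$ be compact and let $r\ge1$. There is $\kappa>0$ with the following property. Suppose that $\zeta_0,\dots,\zeta_r\in\mathcal K$, that $\zeta_1\ne\zeta_0$, and that $|\zeta_i-\zeta_0|\ge\varepsilon$ for $i\ge2$. Then there are an interval $J=[2q,2q+1]$ with $q\in\{0,\dots,r\}$ and a Borel function $h:\mathbb R^2\to[-1,1]$ such that, for all $y$,*

$$\int h(y,z)f_{\zeta_i}(z|y)\,dz=0\quad(1\le i\le r),\qquad \int h(y,z)f_{\zeta_0}(z|y)\,dz\ge\kappa\,|\zeta_1-\zeta_0|\,\mathbb 1_J(y).$$

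For $\delta>0$, let $F_{m,N}(\delta)$ be the set of $g\in G_{m,N}$ for which there is $j\le m_0$ such that

- at most one state of $g$ has its regime in $B_j$, and
- every regime of $g$ is at distance at least $\delta$ from $\eta_j^0$.

**Lemma 4.2.** *Assume S1–S7, fix $m$, and let $\delta=\varepsilon$ or $\delta=N^{-1/4}$. There is $\kappa>0$ such that, eventually,*

$$\sum_{g\in F_{m,N}(\delta)}L_n(g)\le e^{-\kappa n\delta^2}.$$

We now turn to overestimation.

**Theorem 4.2.** *Assume S1–S7. Let $\rho>2$ and suppose that*

$$pen(n,m)-pen(n,m-1)\ge\frac{m(m+1)+\rho}{2}\log n\qquad(n\ge4,\ m\ge2). \tag{4.1}$$

*Then $\widehat m(n)\le m_0$ eventually.*

The penalty of [14, Theorem 4.2] is

$$pen(n,m)=\sum_{l=1}^m\Big(\frac{l(l+1)+\rho}{2}\log n+c_l(n)+e_l(n)\Big)+m(m+1)\phi(n)\log n .$$

Its terms $c_l(n)$ and $e_l(n)$ are nonnegative by definition and bounded in $n$. We take $\phi\ge0$, as the last step of the proof in [14] implicitly does. Then (4.1) holds for every such $\phi$, including $\phi\equiv0$, and the hypotheses H1–H3 of [14] on prior distributions are not needed. If moreover $\phi(n)\log n=o(n)$, both theorems apply and $\widehat m(n)=m_0$ eventually.

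## 5. Proofs

**Proof of Lemma 2.1.**

Every initial law is absolutely continuous with respect to $\lambda$. We may therefore start the chain from $\lambda$ and extend $(X_k,e_k)$ to a stationary ergodic sequence indexed by $\mathbb Z$.

Let $\Pi_k=\alpha^0_{X_1}\cdots\alpha^0_{X_k}$. By S1 and S4 there is $q$ with $\mathbb E(\log|\Pi_q|\mid X_0=j)<0$ for all $j$. Since $(a^s-1)/s\to\log a$ as $s\downarrow0$, some $s\in(0,1)$ satisfies $\max_j\mathbb E(|\Pi_q|^s\mid X_0=j)<1$. By the Markov property, $\mathbb E|\Pi_k|^s$ decays geometrically. Hence

$$Y_k^*=\sum_{l\le k}\alpha^0_{X_k}\cdots\alpha^0_{X_{l+1}}\,(b^0_{X_l}+\sigma^0_{X_l}e_l)$$

is a stationary solution of (2.1) with $\mathbb E|Y_k^*|^s<\infty$, and $Y_k-Y_k^*=\Pi_k(y_0-Y_0^*)\to0$ a.s.

Markov's inequality and the Borel–Cantelli lemma give $|Y_n^*|\le n^{2/s}$ eventually. This proves the first bound in (a), with $K=3/s$. The density of $Y_l$ given the past is bounded by $(2\pi c)^{-1/2}$. So the second bound fails with probability at most $Cn^2n^{-4}$, which is summable.

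For (b), let $J'$ be the middle third of $J$. The event $\{X_k=j,\ Y^*_{k-1}\in J'\}$ has positive probability, since $Y^*_{k-1}$ is a nondegenerate Gaussian given the chain and $Y^*_{k-2}$. Apply the ergodic theorem to this event and use $Y_k-Y_k^*\to0$. □

**Proof of Theorem 3.1.**

Take $n$ large enough for (3.2), Lemma 2.1(a) and $\sum_{k\le n} e_k^2\le2n$ to hold. Fix $m\le n$ and $\psi\in\Psi_m$. A path $x$ has residuals $\xi_k=Y_k-\alpha_{x_k}Y_{k-1}-b_{x_k}$.

The paths with $\sum\xi_k^2>C_0n$ contribute at most $(2\pi c)^{-n/2}e^{-C_0n/(2d)}$ to $p_\psi(Y_1^n)$. By (3.2) this is at most $e^{-n}p_{\psi_0}(Y_1^n)$ for a suitable constant $C_0$. For each remaining path we shall find $g\in G_{m,N}$ with

$$\log p_g(x,Y_1^n)\ge\log p_\psi(x,Y_1^n)-Cm^2. \tag{5.1}$$

The theorem follows by bounding $p_g(x,Y_1^n)$ by its sum over the grid and then summing over $x$.

*Reduction to $|\alpha_i|,|b_i|\le R$.* There is nothing to do unless $R=N^{2K+5}$. If $x$ visits $i$ at two times $k\ne l$, then

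$$|\alpha_i|\,|Y_{k-1}-Y_{l-1}|\le|Y_k-\xi_k|+|Y_l-\xi_l|\le Cn^K.$$

Thus $|\alpha_i|\le Cn^{K+4}$ and $|b_i|\le Cn^{2K+4}$, and both are at most $R$ for large $n$. If $x$ visits $i$ only at time $k$, replace $(b_i,\alpha_i)$ by $(Y_k-\xi_k,0)$. If it never visits $i$, replace the pair by $(0,0)$. These replacements change neither (3.1) nor the residuals.

We now round the coordinates one at a time, using the following consequence of Taylor's formula.

> If $t$ lies in an interval of length at most $u$ on which $\Phi''\ge-C/u^2$, then $\Phi\ge\Phi(t)-C/2$ at one of the endpoints.

Indeed, take the right endpoint if $\Phi'(t)\ge0$ and the left one otherwise. Below, $\Phi$ is the logarithm of (3.1) as a function of the coordinate being rounded.

*Slopes.* Let $M^2=\sum_{k:x_k=i}Y_{k-1}^2$, and let $l\ge0$ be the least integer with $2^l\ge M$. Then $2^l\le1+2M\le N^{K+1}$, and $\Phi''=-w_iM^2\ge-4^l/c$. So we can round $\alpha_i$ to $\alpha_j^0+2^{-l}\mathbb Z$ at cost $C$, where $\alpha_j^0$ is the true slope nearest to $\alpha_i$.

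To see that the rounded slope belongs to the grid, note that for $x_k=i$,

$$|\alpha_i-\alpha_j^0|\,|Y_{k-1}|\le|(\alpha_i-\alpha^0_{X_k})Y_{k-1}|=|\sigma^0_{X_k}e_k-\xi_k+b^0_{X_k}-b_i|.$$

Summing squares gives $|\alpha_i-\alpha_j^0|M\le CR\sqrt n$. The rounded value $\alpha_j^0+2^{-l}v$ therefore satisfies, for large $n$,

$$|v|\le1+(1+2M)|\alpha_i-\alpha_j^0|\le R\sqrt N\log N.$$

*Intercepts and variances.* For $b_i$ we have $\Phi''\ge-N/c$, and for $w_i$ we have $\Phi''\ge-Nd^2/2$. Each is rounded with mesh $N^{-1/2}$ at cost $C$.

*The chain.* Making $\nu$ uniform costs at most $\log m$. Replacing every $a_{ij}$ by $(1-1/N)a_{ij}+1/(mN)$ costs at most $1$, since $(1-1/N)^{n-1}\ge e^{-1}$. Now $t_{ij}=\log(a_{ij}/a_{i1})$ satisfies $|t_{ij}|\le2\log N$. If $x$ makes $n_i$ transitions from $i$, the second derivative in $t_{ij}$ is $-n_ia_{ij}(1-a_{ij})\ge-N$. So each $t_{ij}$ with $j\ge2$ is rounded at cost $C$.

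The total cost is at most $Cm^2$, which proves (5.1). □

**Proof of Lemma 4.1.**

In this proof constants depend only on $\mathcal K$, $r$ and $\varepsilon$. For a polynomial $P$ in $z$, let $\|P\|$ be the largest absolute value of its coefficients. Write $\zeta_i=(b_i,\alpha_i,w_i)$, $f_i=f_{\zeta_i}(\cdot|y)$ and

$$\ell_i(z)=f_i'(z)/f_i(z)=w_i(b_i+\alpha_iy-z).$$

*Choice of $J$.* Take two values of $y$ in different intervals $[2q,2q+1]$, $0\le q\le r$. They differ by at least $1$, so $\zeta_i$ is a uniformly Lipschitz function of the two corresponding polynomials $\ell_i$. Thus, for a suitable $C$, the inequality

$$\|\ell_0-\ell_i\|\ge|\zeta_i-\zeta_0|/C \tag{5.2}$$

holds for at least one of the two values. For each $i\ge1$ it can therefore fail in at most one interval. As there are $r+1$ intervals, there is one, $J$, on which (5.2) holds for all $i$.

*Construction of $h$.* Fix $y\in J$ and put

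$$D_i=\partial_z-\ell_i,\qquad T=D_r^{2^{r-1}}\cdots D_2^{2}D_1.$$

For every polynomial $P$,

$$D_i(Pf_k)=\big(P'+(\ell_k-\ell_i)P\big)f_k.$$

The first $2^{i-1}-1$ factors of $T$ to act turn $f_i$ into $Pf_i$ with $\deg P<2^{i-1}$. Each of the next $2^{i-1}$ factors differentiates $P$. Hence $Tf_i=0$ for $i\ge1$.

On the other hand, $Tf_0=Qf_0$ with $\deg Q<2^r$. The first factor produces the polynomial $\ell_0-\ell_1$. By (5.2), each later factor acts as $P\mapsto P'+\ell P$ with $\deg\ell\le1$ and $\varepsilon/C\le\|\ell\|\le C$. This map is injective, because $\deg(\ell P)>\deg P'$ when $P\ne0$. By compactness, $\|P'+\ell P\|\ge\kappa\|P\|$ for all such $\ell$ and all $P$ of degree below $2^r$. Consequently

$$\|Q\|\ge\kappa|\zeta_1-\zeta_0|.$$

Let $T^*$ be the formal adjoint of $T$. Set $h(y,\cdot)=T^*(Qf_0)/\|Q\|$ for $y\in J$, and $h(y,\cdot)=0$ otherwise. On $J\times\mathbb R$ the function $h$ is continuous, and it equals $f_0$ times a polynomial of bounded degree with bounded coefficients. Thus $|h|\le C$. For $y\in J$, integration by parts gives

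$$\int hf_i\,dz=\frac1{\|Q\|}\int Qf_0\,Tf_i\,dz.$$

This vanishes for $i\ge1$. For $i=0$ it equals $\|Q\|^{-1}\int Q^2f_0^2\,dz$, which is at least $\kappa\|Q\|$ because $f_0$ is uniformly bounded below on $[0,1]$. Dividing $h$ by $C$ finishes the proof. □

**Proof of Lemma 4.2.**

Take $n$ so large that $\delta\le\varepsilon$. Let $g\in F_{m,N}(\delta)$, with $j$ as in the definition. Put $\zeta_0=\eta_j^0$ and $r=m+m_0-1$. Let $\zeta_1,\dots,\zeta_r$ list the regimes of $g$ and the other true regimes, with the one nearest to $\zeta_0$ first.

These points lie in a compact set independent of $n$ and $g$. Moreover $|\zeta_1-\zeta_0|\ge\delta$, and $|\zeta_i-\zeta_0|\ge\varepsilon$ for $i\ge2$. Take $J$, $h$ and $\kappa$ from Lemma 4.1, and set

$$S_n=\sum_{k=1}^nh(Y_{k-1},Y_k).$$

Condition the $k$-th term on the hidden chain and on $Y_1^{k-1}$. Its mean is $0$ under $\mathbb P_g$, and at least $\kappa\delta\,\mathbb 1\{X_k=j,\ Y_{k-1}\in J\}$ under $\mathbb P$.

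Let $V_n$ be the event that the inequality of Lemma 2.1(b) holds for all the finitely many possible pairs $(j,J)$, with the smallest of their constants $\gamma$. Then $V_n$ holds eventually. Put $\tau=\kappa\gamma n\delta/2$ and $s=\tau^2/(16n)$. On $V_n$ the conditional means under $\mathbb P$ add up to at least $2\tau$. The Azuma–Hoeffding inequality gives

$$\mathbb P_g(S_n>\tau)\le e^{-2s},\qquad \mathbb P(S_n\le\tau,\ V_n)\le e^{-2s}.$$

Since $\mathbb E\big[L_n(g)\mathbb 1\{S_n>\tau\}\big]=\mathbb P_g(S_n>\tau)$, Markov's inequality yields

$$\mathbb P\big(L_n(g)>e^{-s},\ V_n\big)\le e^{-2s}+e^{s}e^{-2s}\le2e^{-s}.$$

Here $s$ is a constant multiple of $n\delta^2$, so it grows at least like $\sqrt n$, while $|G_{m,N}|$ grows at most polynomially. By a union bound and the Borel–Cantelli lemma, the sum in the lemma is eventually at most $|G_{m,N}|e^{-s}\le e^{-s/2}$. □

**Proof of Theorem 4.1.**

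Let $m<m_0$. For each $g\in G_{m,N}$, one of the $m_0$ disjoint balls $B_j$ contains no regime of $g$. Hence $G_{m,N}=F_{m,N}(\varepsilon)$, and Theorem 3.1 and Lemma 4.2 give $\Lambda_n(m)\le-\kappa n$ eventually. Since $\Lambda_n(m_0)\ge0$ and the penalties are $o(n)$, eventually $m$ is not a minimizer. □

**Proof of Theorem 4.2.**

Put $\Delta_n(m)=pen(n,m)-pen(n,m_0)$. It suffices to show that, eventually, $\Lambda_n(m)<\Delta_n(m)$ for all $m>m_0$. Let

$$H_{m,N}=\begin{cases}G_{m,N}\setminus F_{m,N}(N^{-1/4}),& m=m_0+1,\\ G_{m,N},& m\ge m_0+2.\end{cases}$$

By Ville's inequality,

$$\mathbb P\Big(\sup_k\sum_{g\in H_{m,N}}L_k(g)>|H_{m,N}|\,m^2\log^2N\Big)\le\frac1{m^2\log^2N}.$$

The right side is summable over $m$ and $N=2,4,8,\dots$, so almost surely only finitely many of these events occur. Combine this with Theorem 3.1, using Lemma 4.2 for the points removed when $m=m_0+1$. Eventually, for all $m_0<m\le n$,

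$$\Lambda_n(m)\le\log(1+|H_{m,N}|)+2\log\log N+Cm^2. \tag{5.3}$$

*Large $m$.* By (5.3) and (3.3), or by (3.2) when $m>n$, eventually $\Lambda_n(m)\le Cm^2\log n$ for all $m>m_0$. By (4.1), $\Delta_n(m)\ge\frac16(m^3-m_0^3)\log n$. This excludes at once all $m$ above a nonrandom bound. The finitely many other values can be treated one at a time.

*Fixed $m\ge m_0+2$.* By (5.3), (3.3) and the last two increments of the penalty, eventually

$$\Lambda_n(m)\le\Big(\frac{m(m+2)}2+o(1)\Big)\log n<(m^2+\rho)\log n\le\Delta_n(m).$$

*The case $m=m_0+1$.* Let $N^{-1/4}\le\varepsilon$ and $g\in H_{m,N}$. Every ball $B_j$ then contains a regime of $g$. Since $g$ has $m_0+1$ states, at least $m_0-1=m-2$ balls contain the regime of exactly one state. Each such regime lies within $N^{-1/4}$ of the centre, because $g\notin F_{m,N}(N^{-1/4})$.

There are boundedly many ways to choose $m-2$ balls and the corresponding states. For each choice, the $2(m-2)$ coordinates $b_i,w_i$ of these states take $O(N^{1/4})$ values each, instead of $N^{1/2+o(1)}$. Therefore

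$$|H_{m,N}|\le N^{\frac{m(m+2)}2-\frac{m-2}2+o(1)}=N^{\frac{m(m+1)+2}2+o(1)}.$$

Since $\rho>2$, (5.3) and (4.1) give $\Lambda_n(m)<\Delta_n(m)$ eventually. □
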